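\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remarks}{Remarks}[section]

\title{A Counting Proof of the Panda--Kumar Sufficient Condition\\
for Stability in the State Dependent Attempt Rate Model\\
of Single Cell IEEE~802.11 WLANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The State Dependent Attempt Rate (SDAR) model describes a single cell
IEEE~802.11 WLAN as $M$ coupled queues with Poisson arrivals. Panda and
Kumar showed, using Foster's criterion, that its queue length chain is
positive recurrent when the arrival rates are positive and their sum is
below the throughput of $n$ saturated nodes for every $n=1,\ldots,M$. We
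prove this theorem, under the same hypotheses, directly from the definition
of positive recurrence. \textit{The proof takes expectations in two
observations about a path stopped on reaching a target state: no more
packets leave than were present or have arrived, and the path jumps from
the empty state to the target at most once.} The resulting inequalities
bound the mean passage time between any two states. Irreducibility and the
positive recurrence of every state therefore follow together, and no
theorem about Markov chains is invoked.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a single cell IEEE~802.11 Wireless Local Area Network (WLAN), all nodes
hear one another and contend for one channel. A node with an empty queue
does not contend, so the rate at which the channel delivers packets changes
as queues fill and drain. This rate is easy to model when a fixed number of
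nodes are \textit{saturated}, that is, never short of packets. It is
natural to ask what the saturation throughputs say about the stability of a
cell whose nodes are not saturated.

Panda and Kumar~\cite{panda-kumar} gave an answer within the \textbf{State
Dependent Attempt Rate} (SDAR) model. Their Theorem~3.1 says that, with
Poisson arrivals of positive rates, the joint queue length chain is
positive recurrent if the total arrival rate is less than the smallest of
the saturation throughputs.\footnote{Our numbering and comparisons refer to
the arXiv version of~\cite{panda-kumar}. That paper also develops an
approximate numerical analysis and a simulation technique, which we do not
revisit.} The subject of the present paper is a simpler proof of that
theorem.

\subsection{Literature Survey}
\label{subsec:literature}

Bianchi~\cite{bianchi} obtained the attempt probability and throughput of a
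saturated cell from a fixed point approximation, and Kumar et
al.~\cite{kumar-etal} simplified and extended his analysis. Kuriakose et
al.~\cite{kuriakose-etal} proposed letting $n$ non-empty nodes attempt with
the probability computed for $n$ saturated nodes. This is the SDAR rule,
which Panda and Kumar combined with Poisson arrivals to obtain a Markov
chain of coupled queues.

The proof in~\cite[Appendix~A]{panda-kumar} is the closest earlier work,
and the only earlier proof of the theorem that we know. It checks
irreducibility and aperiodicity, computes the drift of the total backlog,
and applies Foster's criterion~\cite{foster}. Foss and
Konstantopoulos~\cite{foss-konstantopoulos} survey this method and its
alternatives, including fluid limits and monotonicity. One alternative, the
saturation rule of Baccelli and Foss~\cite{baccelli-foss}, also relates
stability to a saturation throughput. It applies to monotone separable
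networks, a structure that we do not assume.

The ideas that we combine are classical. Comparing arrivals with departures
is the basic conservation argument of queueing theory; see
Krakowski~\cite{krakowski}. Adding conditional means up to a truncated
stopping time is the usual way to prove Wald's identity~\cite{wald}. It is
also the first half of the usual proof of Foster's criterion, of which a
short account is in~\cite[Lemma~2.4]{benard-desaxce}. Finally, Meyn and
Tweedie~\cite[Chapter~11]{meyn-tweedie} pass from a drift condition to
hitting times of other sets by bounding the number of visits to a petite
set before the target is hit. Our count of jumps out of the empty state is
an elementary, one-step form of that idea.

\subsection{Preview of Contributions}
\label{subsec:contributions}

In the SDAR model with positive arrival rates, an empty system can reach
\textit{any} state in one slot. We use this to count packets up to the
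passage time to an arbitrary state. Under the hypotheses of Panda and
Kumar, this gives the following:

\begin{itemize}
\item A complete proof of their theorem from two linear inequalities
(Appendix~\ref{app:proof}). It needs neither Foster's criterion, nor a
check of irreducibility or aperiodicity, nor the theorem that positive
recurrence is a class property.

\item An explicit bound on the mean passage time between any two states,
which is the last line of the same proof (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Outline of the Paper}
\label{subsec:outline}

Section~\ref{sec:assumptions} lists the assumptions.
Section~\ref{sec:model} defines the chain and states the theorem.
Section~\ref{sec:comparison} explains which parts of the earlier argument
are removed, and Section~\ref{sec:conclusion} sums up. The whole proof is
in Appendix~\ref{app:proof}.

\section{Network Model and Assumptions}
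\label{sec:assumptions}

We work with the model of~\cite[Sections~2 and~3]{panda-kumar}. Its data
are as follows:

\begin{itemize}
\item There are $M$ nodes, each with an unlimited buffer.

\item Node $i$ is fed by a Poisson stream of $\lambda_i$ packets per
second. The streams are independent, and their rates may differ. We write
$\Lambda:=\sum_{i=1}^M\lambda_i$.

\item A backoff slot takes $\sigma>0$ seconds. A lone transmission takes
$T_s\geq 0$ seconds and delivers one packet. Simultaneous transmissions
take $T_c\geq 0$ seconds and deliver none.

\item When $n\geq 1$ nodes are non-empty, each of them has attempt
probability $\beta_n$. In~\cite{panda-kumar} these numbers come from a
saturation analysis. Here they may be any numbers in $[0,1]$.
\end{itemize}

\section{A Coupled Queue Model}
\label{sec:model}

\subsection{Channel Slots}
\label{subsec:slots}

Time is divided into \textit{channel slots}, which we simply call slots. If
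a slot begins with $n$ non-empty nodes, these nodes attempt independently,
each with probability $\beta_n$. With no attempt, the slot is idle and
lasts $\sigma$. With exactly one attempt, it is a success and lasts
$\sigma+T_s$, and one packet leaves the attempting node. Otherwise it is a
collision and lasts $\sigma+T_c$.

For $1\leq n\leq M$, the success and collision probabilities are
\[
p_{succ,n}=n\beta_n(1-\beta_n)^{n-1},\qquad
p_{coll,n}=1-(1-\beta_n)^n-p_{succ,n},
\]
and both are $0$ for $n=0$. The mean length of the slot is
\[
L_n:=\sigma+p_{succ,n}T_s+p_{coll,n}T_c ,
\]
so that $L_n\geq L_0=\sigma$. As in~\cite[Appendix~A]{panda-kumar}, the
throughput of $n$ saturated nodes, in packets per second, is
\[
\Theta_{sat,n}:=\frac{p_{succ,n}}{L_n},\qquad 1\leq n\leq M .
\]

\subsection{Coupled Queue Formulation}
\label{subsec:formulation}

Let $\mathbb{N}:=\{0,1,2,\ldots\}$, and put $|\bm{j}|:=j_1+\cdots+j_M$ for
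$\bm{j}\in\mathbb{N}^M$. Write $\bm{Q}(t)\in\mathbb{N}^M$ for the vector of
queue lengths after $t$ slots, $N(t)$ for the number of its non-zero
entries, and $\mathcal{F}_t$ for the history
$\sigma(\bm{Q}(0),\ldots,\bm{Q}(t))$.

Given $\mathcal{F}_t$, the attempts in slot $t+1$ are drawn as in
Section~\ref{subsec:slots} with $n=N(t)$. Given the attempts as well, the
nodes receive independent Poisson numbers of packets, with mean $\lambda_i$
times the length of the slot at node $i$. Removing the delivered packet, if
any, and adding the arrivals gives $\bm{Q}(t+1)$. This defines a
time-homogeneous Discrete Time Markov Chain (DTMC).

We need three immediate consequences of this description. Let $A(t)$ and
$D(t)$ be the total numbers of arrivals and departures in slot $t$. First,
\begin{equation}
\label{eqn:conservation}
|\bm{Q}(t+1)|=|\bm{Q}(t)|+A(t+1)-D(t+1).
\end{equation}
Second,
\begin{equation}
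\label{eqn:means}
\E\big(A(t+1)\mid\mathcal{F}_t\big)=\Lambda L_{N(t)},\qquad
\E\big(D(t+1)\mid\mathcal{F}_t\big)=p_{succ,N(t)}.
\end{equation}
Third, a slot that begins in the empty state $\bm{0}$ is idle, so it ends
in state $\bm{k}$ with probability
\begin{equation}
\label{eqn:h}
h(\bm{k}):=\prod_{i=1}^M
e^{-\lambda_i\sigma}\,\frac{(\lambda_i\sigma)^{k_i}}{k_i!}.
\end{equation}
This is positive for every $\bm{k}$ when all the $\lambda_i$ are positive.

Let $\tau_{\bm{k}}:=\inf\{t\geq 1:\bm{Q}(t)=\bm{k}\}$, with
$\inf\emptyset=\infty$, and let $\E_{\bm{j}}$ denote expectation when
$\bm{Q}(0)=\bm{j}$. The chain is \textit{irreducible} if every state is
reached with positive probability from every state. It is \textit{positive
recurrent} if $\E_{\bm{k}}(\tau_{\bm{k}})<\infty$ for every $\bm{k}$.

\begin{theorem}
\label{thm:main}
Suppose that $\lambda_i>0$ for $1\leq i\leq M$, and that
\[
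\Lambda<\Theta:=\min_{1\leq n\leq M}\Theta_{sat,n}.
\]
Then, for all $\bm{j},\bm{k}\in\mathbb{N}^M$,
\begin{equation}
\label{eqn:bound}
\E_{\bm{j}}(\tau_{\bm{k}})\leq
\frac{1}{\Theta-\Lambda}
\left(\frac{|\bm{j}|}{\sigma}+\frac{\Theta}{h(\bm{k})}\right)<\infty .
\end{equation}
In particular, the DTMC $\{\bm{Q}(t),t\geq 0\}$ is irreducible and positive
recurrent.
\end{theorem}

\noindent\textit{Proof:} Given in Appendix~\ref{app:proof}.\hfill$\square$

\begin{remarks}
The hypotheses are exactly those of~\cite[Theorem~3.1]{panda-kumar}, and
positive recurrence is the conclusion of that theorem. The proof uses the
model only through Equations~\eqref{eqn:conservation}--\eqref{eqn:h}. It
does not use the rule that decides which non-empty node is served, and it
uses the Poisson law only for its mean and for the positivity of
$h(\bm{k})$.\hfill$\square$
\end{remarks}

\section{Comparison with the Drift Proof}
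\label{sec:comparison}

The proof in~\cite{panda-kumar} can be shortened in two routine ways. Its
drift calculation reduces to subtracting the two means in
Equation~\eqref{eqn:means}. Its check of aperiodicity is needed only for
the version of Foster's criterion quoted there. We compare our proof with
this shortened one. When the work done inside the criterion is included,
the shortened proof has four parts:

\begin{itemize}
\item[(P1)] Prove irreducibility, by exhibiting paths of positive
probability from $\bm{0}$ to every state and from every state to $\bm{0}$.

\item[(P2)] Check that the total backlog has uniformly negative drift away
from $\bm{0}$ and finite drift at $\bm{0}$.

\item[(P3)] Sum the drift up to a truncated hitting time, and deduce that
the mean return time to $\bm{0}$ is finite.

\item[(P4)] Transfer positive recurrence from $\bm{0}$ to all other states,
using (P1) and the theorem that positive recurrence is a class property.
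\end{itemize}

Our count of packets, Inequality~\eqref{eqn:packets}, does the work of (P2)
and (P3) in one step. It rests on the same comparison of $\Lambda L_n$ with
$p_{succ,n}$, which is just the hypothesis of the theorem. The main saving
is that (P1) and (P4) are replaced by the one-line
Inequality~\eqref{eqn:jumps}. No path that drains the queues has to be
constructed. The class property, normally proved through a decomposition
into excursions, an invariant measure or a limit theorem, is not needed at
all. Beyond the definition of the chain, we use only conditional
expectation in a finite sum and monotone convergence.

\section{Conclusion}
\label{sec:conclusion}

We gave a self-contained proof of the theorem of Panda and Kumar that the
SDAR chain is positive recurrent when its Poisson arrival rates are
positive and their sum is below every saturation throughput. Counting
packets and counting jumps out of the empty state bounds all mean passage
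times at once. As in~\cite{panda-kumar}, the result is a sufficient
condition for stability of the SDAR model. It does not address how closely
that model follows the 802.11 protocol.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Start the chain at $\bm{j}$, write $\tau:=\tau_{\bm{k}}$, and fix an
integer $m\geq 1$. Call the first $\min(\tau,m)$ slots \textit{observed}.
For $0\leq n\leq M$, let
\[
v_n:=\sum_{t=0}^{m-1}P\big(\tau>t,\;N(t)=n\big)
\]
be the mean number of observed slots that begin with $n$ non-empty nodes.
These numbers are finite, and their sum is
$\E_{\bm{j}}\big(\min(\tau,m)\big)$.

Suppose that a non-negative count $Y(t+1)$, made in slot $t+1$, has
conditional mean $y_{N(t)}$ given $\mathcal{F}_t$. Since
$\{\tau>t\}\in\mathcal{F}_t$, its mean total over the observed slots is
\begin{equation}
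\label{eqn:total}
\sum_{t=0}^{m-1}\E_{\bm{j}}\big(\ind{\tau>t}\,Y(t+1)\big)
=\sum_{t=0}^{m-1}\E_{\bm{j}}\big(\ind{\tau>t}\,y_{N(t)}\big)
=\sum_{n=0}^M v_n\,y_n .
\end{equation}

\textbf{Counting jumps:} At most one observed slot takes the chain from
$\bm{0}$ to $\bm{k}$, because such a slot ends the observation. For this
count, $y_0=h(\bm{k})$ and $y_n=0$ for $n\geq 1$. Hence
\begin{equation}
\label{eqn:jumps}
v_0\,h(\bm{k})\leq 1 .
\end{equation}

\textbf{Counting packets:} By Equation~\eqref{eqn:conservation}, the
departures in the observed slots number at most $|\bm{j}|$ plus the
arrivals in those slots. Taking means with Equations~\eqref{eqn:means}
and~\eqref{eqn:total} gives
\begin{equation}
\label{eqn:packets}
\sum_{n=0}^M v_n\,\big(p_{succ,n}-\Lambda L_n\big)\leq|\bm{j}| .
\end{equation}

In Inequality~\eqref{eqn:packets}, the coefficient of $v_n$ for $n\geq 1$
is $(\Theta_{sat,n}-\Lambda)L_n\geq(\Theta-\Lambda)\sigma$. The coefficient
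of $v_0$ is $-\Lambda\sigma=(\Theta-\Lambda)\sigma-\Theta\sigma$. Together
with Inequality~\eqref{eqn:jumps}, this yields
\[
(\Theta-\Lambda)\,\sigma\;\E_{\bm{j}}\big(\min(\tau,m)\big)
\;\leq\;|\bm{j}|+\Theta\sigma v_0
\;\leq\;|\bm{j}|+\frac{\Theta\sigma}{h(\bm{k})}.
\]
Letting $m\to\infty$ proves Inequality~\eqref{eqn:bound}. Thus every
$\bm{k}$ is reached almost surely from every $\bm{j}$, so the chain is
irreducible. Taking $\bm{j}=\bm{k}$ shows that every state is positive
recurrent.\hfill$\square$

\end{document}
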